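# Optimal Dimension Dependence for Two-Point Bandit Convex Optimization with Gradient Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds that scale with the gradient variation $V_T$ let an online learner benefit from slowly changing losses. For Bandit Convex Optimization (BCO) with two-point feedback in dimension $d$, the best known bound of this kind is $\tilde O(d^{3/2}\sqrt{V_T})$ (Yu et al., 2026). We obtain $O(\sqrt{dV_T})+\tilde O(d^2)$ for smooth convex functions and $O(\sqrt{dV_T})+\tilde O(d^{3/2})$ for linear functions, on general convex domains and without knowledge of $V_T$. Up to logarithmic factors, our full guarantee is never worse than the earlier one. The method cancels the variance of the gradient estimator by a large, feasible displacement of the next decision. We also prove lower bounds. The leading term is optimal up to a constant, and with this leading term both additive terms are optimal up to logarithmic factors.

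## 1. Introduction

In Online Convex Optimization, a learner repeatedly chooses a point of a convex set $\mathcal X\subseteq\mathbb R^d$ and pays a convex loss $f_t$ that it does not know in advance. When the losses are smooth and their gradients are revealed, the worst-case regret $O(\sqrt T)$ can be refined to $O(\sqrt{V_T})$ (Chiang et al., 2012), where the *gradient variation* is

$$V_T\triangleq\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

We study this refinement under *two-point* bandit feedback (Agarwal et al., 2010). An oblivious environment fixes $f_1,\dots,f_T$. In round $t$ the learner plays $x_t,x_t'\in\mathcal X$ and sees only the two loss values. Its regret is

$$\mathrm{Reg}_T\triangleq\sum_{t=1}^T\tfrac12\big(f_t(x_t)+f_t(x_t')\big)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

The worst-case rate is $\Theta(\sqrt{dT})$ (Duchi et al., 2015; Shamir, 2017). Gradient-variation bounds have so far cost much more in the dimension. Chiang et al. (2013) proved $O(d^{3/2}\sqrt{V_T})$ for linear functions and $\tilde O(d^2\sqrt{V_T})$ for convex functions. Yu et al. (2026) lowered the latter to $\tilde O(d^{3/2}\sqrt{V_T})$. Wang et al. (2026) proved $O(\sqrt{d\,\mathbb E[S_T]})$, where $S_T$ is the cumulative squared error of a gradient predictor. This does not give $\sqrt{dV_T}$, because the previous gradient is not available as a predictor.

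We remove the remaining factor of $d$. Table 1 summarizes the results.

**Table 1.** Expected regret in two-point BCO for $V_T\ge1$. The radius and the Lipschitz and smoothness parameters are treated as constants.

| | Linear | Convex |
|---|---|---|
| Chiang et al. (2013) | $O(d^{3/2}\sqrt{V_T})$ | $\tilde O(d^{2}\sqrt{V_T})$ |
| Yu et al. (2026) | as above | $\tilde O(d^{3/2}\sqrt{V_T})$ |
| **Upper bound** [Theorem 1] | $O(\sqrt{dV_T})+\tilde O(d^{3/2})$ | $O(\sqrt{dV_T})+\tilde O(d^{2})$ |
| **Lower bound** [Theorem 2] | $\Omega(\sqrt{dV_T})$ | $\Omega(\sqrt{dV_T})$ |
| **Additive term needed with $O(\sqrt{dV_T})$** | $\Omega(d^{3/2})$ [Theorem 2] | $\tilde\Omega(d^2)$ [Theorem 3] |

The obstacle is that a round reveals one directional derivative, so an estimate of the whole gradient is about $d$ rounds old. We do not try to predict the whole gradient. We act on the latest measurements with a step about $d$ times the learning rate. If the gradient has changed little, this earns enough to pay for the variance of the estimator.

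Biasing play to create a negative term is an idea of Bubeck et al. (2019) for multi-armed bandits. Zhang (2026) showed that their algorithm attains a squared path-length bound. Our setting adds two difficulties: the large step must stay inside an arbitrary convex body, and it must survive the curvature of the losses.

**Contributions.**

- We prove the bound $O(\sqrt{dV_T})+\tilde O(d^{5/4}V_T^{1/4}+d^{3/2})$ without knowledge of $V_T$. The middle term is absent for linear functions. The same algorithm keeps the worst-case guarantee $\tilde O(\sqrt{dT+d^3})$.
- We prove a lower bound $\Omega(\sqrt{dV_T}+d^{7/6}V_T^{1/6})$ for linear functions.
- We show that smooth convex functions force an additive $\tilde\Omega(d^2)$ next to the optimal leading term. This separates them from linear functions.

**Organization.** Section 2 gives the setting and reviews the earlier approach. Section 3 develops the algorithm, Section 4 states the lower bounds, and Section 5 concludes. The appendices contain all proofs.

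## 2. Preliminaries

### 2.1 Notations and Assumptions

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\|v\|_H^2=v^\top Hv$, and $a_+=\max\{a,0\}$. The map $\Pi_{\mathcal X}$ is the Euclidean projection, and $Z\sim N(0,I_d)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. The notation $\tilde O$ hides logarithmic factors in $d$ and $T$.

We use the assumptions of Yu et al. (2026, Theorem 1).

**Assumption 1 (Boundedness).** $\mathcal X$ is convex and compact, with $r\mathbb B\subseteq\mathcal X\subseteq R\mathbb B$ for some $r>0$.

**Assumption 2 (Lipschitzness).** Every $f_t$ is $G$-Lipschitz on $\mathcal X$.

**Assumption 3 (Smoothness).** Every $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

Our learner knows $\mathcal X$, $G$, $L$ and $T$.

### 2.2 A Review of Yu et al. (2026)

Yu et al. analyze the algorithm of Chiang et al. (2013). It samples one coordinate per round and uses the last observed value of each partial derivative as an optimistic prediction. The regret is governed by $\sqrt{\bar V_T}$, where $\bar V_T$ sums the squared distances between estimator and prediction. Using a coupon-collector argument, they bound $\mathbb E[\bar V_T]$ by $\tilde O(d^3V_T)$ plus a term that can be cancelled.

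The factor $d^3$ is intrinsic to this quantity. Suppose the gradient drifts by a fixed vector $\nu$ per round. The prediction is then wrong by about $d\|\nu\|$, and importance weighting multiplies the squared error by another $d$. This motivates a different algorithm.

## 3. Our Method

By rescaling, we take $G=R=1$ until the statement of Theorem 1. We also assume $d^{-1/2}\le L\le T$; Appendix B.2 removes this restriction. For a large absolute constant $C_0$, set

$$J=\lceil C_0\log(2dT)\rceil,\qquad \gamma=240d,\qquad \rho=2\gamma J^{3/2},\qquad \sigma=16\rho J^{3/2},\qquad \kappa=\frac1{2\sqrt J}.$$

The symbol $\iota$ denotes a *negligible* quantity, which may change from line to line. This means a nonnegative deterministic number at most $C(dTJ)^Ce^{-J/C}$, with $C$ independent of $C_0$. We fix $C_0$ so large that each of the finitely many such quantities below is at most $1/T$.

### 3.1 Cancelling the Variance

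For motivation, take linear losses $\langle\ell_t,\cdot\rangle$ and ignore the constraint. Gradient descent with rate $\eta$ and an unbiased two-point estimator $g_t$ pays about $\eta d\|\ell_t\|^2$ per round. Displacing its decision by $-\gamma\eta g_{t-1}$ changes the expected loss by

$$-\gamma\eta\langle\ell_t,\ell_{t-1}\rangle=\frac{\gamma\eta}2\Big(\|\ell_t-\ell_{t-1}\|^2-\|\ell_t\|^2-\|\ell_{t-1}\|^2\Big).$$

Since $\gamma\asymp d$, the negative terms cancel the variance. What remains is $1/\eta+\eta dV_T$.

Near the boundary of $\mathcal X$, some directions allow no such displacement. We therefore measure both the variance and the gain in a local norm that discounts those directions.

### 3.2 A Stable Potential

For $\eta\in(0,1]$, define

$$\Phi_0(\theta)=\max_{x\in\mathcal X}\Big\{\langle\theta,x\rangle-\frac{\|x\|^2}{2\eta}\Big\},\qquad \Phi_1(\theta)=\mathbb E\,\Phi_0(\theta+\sigma Z),\qquad \Phi(\theta)=\mathbb E\,\Phi_1(\theta+\rho Z).$$

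Gaussian smoothing of potentials follows Abernethy et al. (2014). Part (iii) below is the likelihood-ratio argument from differential privacy, which Abernethy et al. (2019) applied to online learning.

**Lemma 1.** *The following hold for $F\in\{\Phi_1,\Phi\}$.*

*(i) $\nabla F(\theta)\in\mathcal X$ and $0\preceq\nabla^2F(\theta)\preceq\eta I$.*

*(ii) $\Phi(\theta)\ge\max_{x\in\mathcal X}\langle\theta,x\rangle-\frac1{2\eta}$ and $\Phi(0)\lesssim J^3d^{3/2}$.*

*(iii) If $\|\theta'-\theta\|\le2\rho\sqrt J$, then $\nabla^2F(\theta')\preceq(1+\kappa)\nabla^2F(\theta)+\iota I$.*

### 3.3 Gradient Estimator and Displacement

Fix a state $\theta$, and put $\hat w=\nabla\Phi(\theta)$ and $H=\nabla^2\Phi(\theta)$. Let $h_j=2^{1-j}\eta$. For $1\le j<J$, let $P_j$ be the spectral projection of $H$ for the eigenvalues in $(h_j/2,h_j]$. Let $P_J$ be the projection for $[0,h_J]$. Set

$$d_j=\operatorname{rank}P_j,\qquad p_j=\frac{d_j}{2d}+\frac1{2J}.$$

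A *probe* of a loss $f$ at a center $w\in\mathcal X$ uses one round. Draw $j\sim p$ and then $z\sim N(0,P_j)$. If $\|z\|>\sqrt{Jd}$, play $w$ twice and set $a=0$. Otherwise, with $\delta=e^{-J}$, play

$$x,x'=(1-\delta)w\pm\frac{\delta r}{\sqrt{Jd}}\,z\ \in\mathcal X,$$

and let $a$ be $\frac{\sqrt{Jd}}{2\delta r}(f(x)-f(x'))$ clipped to $[-\sqrt J,\sqrt J]$. The probe returns an estimator $g$ and a displacement $\Delta$:

$$g=\frac{a}{p_j}z,\qquad \Delta=\frac{\gamma a_+}{\rho p_j}\big(y_j(z)-\hat w\big),\qquad\text{where }\ y_j(z)=\mathbb E\big[\nabla\Phi_1(\theta-\rho Z)\mid P_jZ=z\big].$$

The displacement moves $\hat w$ toward another point of $\mathcal X$, which makes it feasible. Sampling within one spectral band keeps the gradient in blocked directions from adding noise to free directions.

**Lemma 2.** *Let $\ell=\nabla f(w)$. A probe has the following properties.*

*(i) Always, $\hat w+\Delta\in\mathcal X$ and $\|g\|\le2J^2\sqrt d$. Moreover, $\|\mathbb Eg-\ell\|\le\iota$.*

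*(ii) $\mathbb E\|g\|_H^2\le12d\|\ell\|_H^2+\iota$, and $\mathbb E\langle g,v\rangle^2\le7J\|v\|^2$ for every $v$.*

*(iii) $\mathbb E\|\Delta\|^2\le4J\gamma^2\eta d\|\ell\|_H^2+\iota$.*

*(iv) $\|\mathbb E\Delta\|\le\gamma\sqrt\eta\|\ell\|_H+\iota$, and for every $v\in\mathbb B$,*

$$\langle v,\mathbb E\Delta\rangle\le\frac{\gamma\eta}4\|v-\ell\|^2-\frac\gamma8\big(\|v\|_H^2+\|\ell\|_H^2\big)+\iota .$$

Part (iv) is the constrained version of the identity in Section 3.1.

### 3.4 Overall Algorithm and Regret Guarantee

With curved losses, a displacement also costs about $L\|\Delta\|^2$. We reduce this cost by averaging displacements over blocks of $k$ rounds, at the price of replacing $V_T$ by $k^2V_T$. A regret budget $B$ determines both $\eta$ and $k$. We double it when the estimated regret becomes too large. Wang et al. (2026) and Zhang (2026) also restart on observable statistics.

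> **Algorithm 1.** Start with $B=B_0\triangleq C_1J^3d^{3/2}(1+L)$, where $C_1$ is a large absolute constant. Run the following epochs until round $T$.
>
> 1. Set $\eta=1/B$, $k=\lceil C_1JLd^2/B\rceil$, $\theta_1=0$ and $w_1=\nabla\Phi(0)$.
> 2. For $b=1,2,\dots$, let $I_b$ be the next $k$ rounds.
>    - For each $t\in I_b$, probe $f_t$ with state $\theta_b$ and center $w_b$, obtaining $g_t$ and $\Delta_t$.
>    - Put $\hat S_b=\sum_{t\in I_b}g_t$ and $\bar\Delta_b=\frac1k\sum_{t\in I_b}\Delta_t$.
>    - Update $\theta_{b+1}=\theta_b-\hat S_b$ and $w_{b+1}=\nabla\Phi(\theta_b)+\bar\Delta_b$.
>    - If $\hat R_b\triangleq\max_{x\in\mathcal X}\sum_{i\le b}\langle\hat S_i,w_i-x\rangle$ exceeds $2B$, double $B$ and restart at step 1.

All centers lie in $\mathcal X$ by Lemma 2(i). The main step of the analysis shows that a sufficient budget is rarely exceeded.

**Lemma 3.** *Suppose an epoch has $B^2\ge480\,d\min\{k^2V_T,T\}$. Conditionally on the history before it, the epoch ends in a restart with probability at most $1/4$.*

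We now return to general $G$ and $R$.

**Theorem 1.** *Under Assumptions 1–3, for convex functions, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Reg}_T]\lesssim\min\Big\{R\sqrt{dV_T}+\sqrt{JLR^3}\,d^{5/4}V_T^{1/4},\ GR\sqrt{dT}\Big\}+J^3d^{3/2}(GR+LR^2),$$

*where $J\asymp\log(2dT)$. In particular, by the AM–GM inequality,*

$$\mathbb E[\mathrm{Reg}_T]\lesssim R\sqrt{dV_T}+Jd^2LR^2+J^3d^{3/2}(GR+LR^2).$$

*For linear functions one may take $L=0$.*

Up to logarithmic factors, the first bound improves on $d^{3/2}\sqrt{V_T}$ by a factor of

- $\sqrt{V_T}$ when $1\le V_T\le d$,
- $(dV_T)^{1/4}$ when $d\le V_T\le d^3$,
- $d$ when $V_T\ge d^3$.

The gain is therefore at least $\sqrt d$ throughout the regime $V_T\ge d$, which Yu et al. call nondegenerate.

## 4. Lower Bounds

In this section $\mathcal X=\mathbb B$, and algorithms may be randomized.

### 4.1 Linear Case

**Theorem 2.** *Let $T\ge d^2$ and $1\le V\le T/\log(3T)$. For every two-point algorithm there are $1$-Lipschitz linear losses with $V_T\le V$ and*

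$$\mathbb E[\mathrm{Reg}_T]\ge c\big(\sqrt{dV}+d^{7/6}V^{1/6}\big).$$

The first term is essentially the worst-case bound of Duchi et al. (2015). Together with Theorem 1, it shows that the minimax regret under the constraint $V_T\le V$ is $\Theta(\sqrt{dV})$ for $d^3J^6\le V\le T/\log(3T)$, when $G=L=1$.

The second term determines the additive cost. Suppose an algorithm guarantees $K\sqrt{dV_T}+A$ for a constant $K\ge1$. For large $d$ and $T$, taking $V=(c/2K)^3d^2$ gives $A\gtrsim d^{3/2}/\sqrt K$.

### 4.2 Convex Case

**Theorem 3.** *Let $d\ge C$, $T\ge d^3$ and $1\le K\le d^{1/16}$. Suppose a two-point algorithm guarantees $\mathbb E[\mathrm{Reg}_T]\le K\sqrt{dV_T}+A$ for all convex, $1$-Lipschitz and $1$-smooth losses. Then*

$$A\ge\frac{c\,d^2}{K^{14}\log^6d}.$$

The construction puts slowly varying noise in a hidden subspace, where curvature prevents the learner from exploiting it. The signal lies in the complementary directions. Hiding these directions by a Gaussian matrix and tracking its posterior Fisher information are ideas of Rajaraman and Han (2026), who study one-point stochastic BCO. In our setting the evaluations are exact, so all noise must come from the losses and is charged to $V_T$.

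## 5. Conclusion

The optimal leading term for gradient-variation regret in two-point BCO is $\sqrt{dV_T}$. Attaining it costs an additive $\tilde\Theta(d^{3/2})$ for linear functions and $\tilde\Theta(d^2)$ for smooth convex functions.

Two questions remain. First, our bounds do not determine the exact minimax rate when $V_T$ is well below $d^2$ for linear functions, or well below $d^3$ for convex functions. Second, Algorithm 1 uses exact Gaussian averages of projections, and we make no claim about its running time. A method with one projection per round would be desirable.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. NeurIPS, 2019.
- A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
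- A. Balinsky, W. D. Evans, R. Lewis. *The Analysis and Geometry of Hardy's Inequality*. Springer, 2015.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Bubeck, Y. Li, H. Luo, C.-Y. Wei. Improved path-length regret bounds for bandits. COLT, 2019.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.
- C.-K. Chiang, C.-J. Lee, C.-J. Lu. Beating bandits in gradually evolving worlds. COLT, 2013.
- L. Dubins, L. Savage. A Tchebycheff-like inequality for stochastic processes. PNAS, 1965.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Transactions on Information Theory, 2015.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
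- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.
- S. Wang, A. Barik, V. Y. F. Tan. Bandit convex optimization with gradient prediction adaptivity. arXiv:2605.22191, 2026.
- H. Yu, Y.-H. Yan, P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variation. arXiv:2602.04761, 2026.
- M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.

## A. Properties of the Potential and the Gradient Estimator

### A.1 Proof of Lemma 1

(i) The function $\Phi_0$ is convex, and $\nabla\Phi_0(\theta)=\Pi_{\mathcal X}(\eta\theta)$ is $\eta$-Lipschitz. Its Hessian therefore exists almost everywhere and lies between $0$ and $\eta I$. The gradients and Hessians of $\Phi_1$ and $\Phi$ are Gaussian averages of those of $\Phi_0$.

(ii) Jensen's inequality gives $\Phi\ge\Phi_0$, which implies the first claim. Since $\Phi_0(\theta)\le\|\theta\|$, we have $\Phi(0)\le\sqrt{(\sigma^2+\rho^2)d}\lesssim J^3d^{3/2}$.

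(iii) Put $s=(\theta'-\theta)/\sigma$, so that $\|s\|\le1/(8J)$. The density ratio of $N(s,I)$ to $N(0,I)$ at the point $s+Z$ is $\exp(\langle s,Z\rangle+\|s\|^2/2)$. Outside an event of probability at most $e^{-J/2}$, we have $\langle s,Z\rangle\le\|s\|\sqrt J$. The ratio is then at most $e^{\kappa/2}\le1+\kappa$.

Integrating $\nabla^2\Phi_0(\theta+\sigma\,\cdot)$, which lies between $0$ and $I$, proves the claim for $\Phi_1$. Averaging over a common shift proves it for $\Phi$. ∎

### A.2 Proof of Lemma 2

Since $p_j\ge1/(2J)$, the coefficient $\gamma a_+/(\rho p_j)$ lies in $[0,1]$. Both $y_j(z)$ and $\hat w$ lie in $\mathcal X$, so $\hat w+\Delta\in\mathcal X$. Also $\|g\|\le2J\cdot\sqrt J\cdot\sqrt{Jd}$.

**Removing the truncations.** Let $a^\circ=\langle\ell,z\rangle$. When $\|z\|\le\sqrt{Jd}$, the mean value theorem shows that the unclipped difference quotient is within $2L\delta\sqrt{Jd}$ of $a^\circ$. Since $\|\ell\|\le1$, the events $\|z\|>\sqrt{Jd}$ and $|a^\circ|>\sqrt J$ have negligible probability. Hence $\mathbb E(a-a^\circ)^4\le\iota$.

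Replacing $a$ by $a^\circ$ therefore changes $g$ and $\Delta$ negligibly in $L^2$. All their second moments are polynomially bounded in $d$ and $J$, so first and second moments change negligibly too. From now on we take $a=a^\circ$.

Write $\ell_j=P_j\ell$. The definition of the bands gives

$$\sum_jh_j\|\ell_j\|^2\le2\|\ell\|_H^2+\iota,\qquad\sum_j\|\ell_j\|_H\le\sqrt J\|\ell\|_H,\qquad \frac{d_j}{p_j}\le2d.\tag{A.1}$$

Bands with $\ell_j=0$ contribute nothing and are omitted below.

**Properties (i) and (ii).** We have $\mathbb Eg=\sum_jP_j\ell=\ell$. Gaussian fourth moments give

$$\mathbb E\|g\|_H^2\le\sum_j\frac{h_j(d_j+2)\|\ell_j\|^2}{p_j}\le12d\|\ell\|_H^2+\iota,\qquad \mathbb E\langle g,v\rangle^2\le\sum_j\frac{3\|\ell_j\|^2\|v\|^2}{p_j}\le6J\|v\|^2 .$$

**Property (iii).** For each $j$, the mean of $y_j(z)$ is $\hat w$. The Gaussian Poincaré inequality (Lemma 4), Jensen's inequality, and $(\nabla^2\Phi_1)^2\preceq\eta\nabla^2\Phi_1$ give

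$$\mathbb E\|y_j(z)-\hat w\|^2\le\rho^2\,\mathbb E\|\nabla^2\Phi_1(\theta-\rho Z)P_j\|_F^2\le\rho^2\eta\operatorname{tr}(HP_j)\le\rho^2\eta h_jd_j .$$

We have $\langle\ell,z\rangle^2\le J\|\ell_j\|^2$ apart from a tail whose contribution is negligible, since $\|y_j(z)-\hat w\|\le2$. Thus

$$\mathbb E\|\Delta\|^2\le\sum_j\frac{J\gamma^2\eta\,h_jd_j\|\ell_j\|^2}{p_j}+\iota,$$

and (A.1) gives the claim.

**Property (iv).** Fix $j$. Put $e=\ell_j/\|\ell_j\|$ and $\zeta=\langle e,Z\rangle$, and define

$$F(s)=\mathbb E[\nabla\Phi_1(\theta-\rho Z)\mid\zeta=s],\qquad H(s)=\mathbb E[\nabla^2\Phi_1(\theta-\rho Z)\mid\zeta=s].$$

Then $F'(s)=-\rho H(s)e$, $\mathbb EF(\zeta)=\hat w$, and $\mathbb EH(\zeta)=H$.

For $|s|,|s'|\le\sqrt J$, Lemma 1(iii) gives $H(s)\preceq(1+\kappa)H(s')+\iota I$. Averaging over either argument yields

$$\pm\big(H(s)-H\big)\preceq\kappa H+\iota I\qquad\text{for }|s|\le\sqrt J.\tag{A.2}$$

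Let $\zeta'$ be an independent copy of $\zeta$. Set $\omega=(\zeta_+-\zeta'_+)(\zeta-\zeta')$, so that $\omega\ge0$ and $\mathbb E\omega=1$. Let $\bar H$ be the average of $H(s)$ over the interval between $\zeta$ and $\zeta'$. Band $j$ contributes to $\mathbb E\Delta$ the vector

$$\frac{\gamma\|\ell_j\|}\rho\mathbb E\big[\zeta_+(F(\zeta)-\hat w)\big]=\frac{\gamma\|\ell_j\|}{2\rho}\mathbb E\big[(\zeta_+-\zeta_+')(F(\zeta)-F(\zeta'))\big]=-\frac\gamma2\,\mathbb E[\omega\bar H]\,\ell_j .$$

By (A.2) and Gaussian tails, the symmetric matrix $E_j=\mathbb E[\omega\bar H]-H$ satisfies $\pm E_j\preceq\kappa H+\iota I$. Hence $|\langle v,E_j\ell_j\rangle|\le\kappa\|v\|_H\|\ell_j\|_H+\iota$ for $v\in\mathbb B$. Summing over $j$ with (A.1) gives

$$\langle v,\mathbb E\Delta\rangle\le-\frac\gamma2\langle v,H\ell\rangle+\frac\gamma4\|v\|_H\|\ell\|_H+\iota .$$

Maximizing over $v\in\mathbb B$ and using $H\preceq\eta I$ proves the first claim. For the second, substitute

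$$2\langle v,H\ell\rangle=\|v\|_H^2+\|\ell\|_H^2-\|v-\ell\|_H^2,\qquad 2\|v\|_H\|\ell\|_H\le\|v\|_H^2+\|\ell\|_H^2,$$

and use $H\preceq\eta I$ again. ∎

## B. Omitted Proofs in Section 3

Since $B\ge B_0$, every epoch satisfies

$$k\le\lceil\sqrt d\rceil\le\min\{d,2\sqrt d\},\qquad\|\hat S_b\|\le\sum_{t\in I_b}\|g_t\|\le4J^2d\le2\rho\sqrt J.\tag{B.1}$$

### B.1 Proof of Lemma 3

Condition on the history before the epoch. For the analysis, let the epoch run through all complete blocks up to round $T$ without restarting, and set $f_t=f_T$ for $t>T$. Let $\mathbb E_b$ and $\operatorname{Var}_b$ condition on the history before block $b$.

Write $\hat w_b=\nabla\Phi(\theta_b)$, $H_b=\nabla^2\Phi(\theta_b)$, and $\ell_t=\nabla f_t(w_b)$ for $t\in I_b$. Define

$$S_b=\sum_{t\in I_b}\ell_t,\qquad q_b=\sum_{t\in I_b}\|\ell_t\|_{H_b}^2,\qquad v_b=\frac1k\sum_{t\in I_{b+1}}\nabla f_t(w_b),\qquad e_b=w_b-\hat w_b .$$

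Because the environment is oblivious, these quantities are fixed under $\mathbb E_b$, and the probes of block $b$ are conditionally independent. Also set $m_0=0$ and

$$m_b=\|\bar\Delta_b\|+\|\hat w_b-\hat w_{b+1}\|\le4,\qquad D_b=\Phi(\theta_{b+1})-\Phi(\theta_b)+\langle\hat S_b,\hat w_b\rangle\ge0 .$$

Note that $e_1=0$ and $e_{b+1}=\bar\Delta_b+\hat w_b-\hat w_{b+1}$, so $\|e_{b+1}\|\le m_b$.

**Regret decomposition.** Lemma 1(ii) and telescoping give

$$\hat R_N\le\frac B2+\Phi(0)+\sum_{b\le N}\big(\langle\hat S_b,e_b\rangle+D_b\big).$$

Since $w_{b+1}-w_b=\bar\Delta_b-e_b$, smoothness implies

$$\langle S_{b+1},e_{b+1}\rangle\le k\langle v_b,e_{b+1}\rangle+kL(m_b+m_{b-1})m_b .$$

Sum this over $b<N$. Then use $k\langle v_N,e_{N+1}\rangle\ge-2k$ and

$$\sum_{b<N}(m_b+m_{b-1})m_b\le2\sum_{b\le N}m_b^2\le\sum_{b\le N}(3m_b^2-m_{b-1}^2).$$

The result is

$$\hat R_N\le\frac B2+\Phi(0)+2k+\sum_{b\le N}Y_b,\tag{B.2}$$

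where

$$Y_b\triangleq\langle\hat S_b-S_b,e_b\rangle+D_b+k\langle v_b,e_{b+1}\rangle+kL(3m_b^2-m_{b-1}^2).$$

The variable $Y_b$ is determined by the end of block $b$.

**Conditional mean.** Write $H=H_b$. Independence, Lemma 2(i)–(ii), and $k\le d$ give

$$\mathbb E_b\|\hat S_b\|_H^2\le\|S_b\|_H^2+12dq_b+\iota\le13dq_b+\iota.\tag{B.3}$$

By (B.1) and Lemma 1(iii), $\nabla^2\Phi\preceq2H+\iota I$ on the segment from $\theta_b$ to $\theta_{b+1}$. Let $\bar H$ be the average Hessian on this segment. Then $\hat w_b-\hat w_{b+1}=\bar H\hat S_b$ and $\bar H^2\preceq\eta\bar H$. Taylor's formula and Young's inequality give

$$\begin{aligned}
D_b&\le\|\hat S_b\|_H^2+\iota,\\
k\langle v_b,\hat w_b-\hat w_{b+1}\rangle&\le k^2\|v_b\|_H^2+\|\hat S_b\|_H^2+\iota,\\
\|\hat w_b-\hat w_{b+1}\|^2&\le2\eta\|\hat S_b\|_H^2+\iota .
\end{aligned}\tag{B.4}$$

Put $c_b=60d\eta\sum_{t\in I_b}\|v_b-\ell_t\|^2$. By Lemma 2(iv),

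$$k\,\mathbb E_b\langle v_b,\bar\Delta_b\rangle\le c_b-30d\big(q_b+k\|v_b\|_H^2\big)+\iota .$$

Adding the first two lines of (B.4) and using (B.3), we obtain

$$\mathbb E_b\big[D_b+k\langle v_b,e_{b+1}\rangle\big]\le c_b-4dq_b+\iota.\tag{B.5}$$

Next, independence gives

$$\mathbb E_b\|\bar\Delta_b\|^2\le\frac1k\sum_{t\in I_b}\|\mathbb E_b\Delta_t\|^2+\frac1{k^2}\sum_{t\in I_b}\mathbb E_b\|\Delta_t\|^2 .$$

Together with Lemma 2(iii)–(iv), (B.3), and the last line of (B.4), this yields

$$\mathbb E_bm_b^2\le2\eta q_b\Big(\frac{\gamma^2}k+\frac{4J\gamma^2d}{k^2}+26d\Big)+\iota\le\frac{CJd^3q_b}{Bk^2}+\iota .$$

Since $Bk\ge C_1JLd^2$, a large enough $C_1$ ensures

$$kL\,\mathbb E_bm_b^2\le dq_b+\iota.\tag{B.6}$$

Define $U_b=dq_b+kLm_{b-1}^2$. Lemma 2(i), (B.5) and (B.6) show that

$$\mathbb E_bY_b\le c_b-U_b+\iota.\tag{B.7}$$

**Conditional variance.** We bound the four random terms of $Y_b$, using $L\ge d^{-1/2}$.

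- By independence and Lemma 2(ii), $\operatorname{Var}_b\langle\hat S_b,e_b\rangle\le7Jkm_{b-1}^2\le7J\sqrt d\,U_b$.
- We have $0\le D_b\le2\|\hat S_b\|\le8J^2d$. So (B.3) and (B.4) give $\mathbb E_bD_b^2\le104J^2d\,U_b+\iota$.
- By (B.6), $\mathbb E_b(k\langle v_b,e_{b+1}\rangle)^2\le k^2\mathbb E_bm_b^2\le2d\,U_b+\iota$.
- By $m_b\le4$ and (B.6), $\mathbb E_b(3kLm_b^2)^2\le144kL\,U_b+\iota$.

Consequently, for large $C_1$,

$$\operatorname{Var}_bY_b\le CJ^2d(1+L)U_b+\iota\le\frac B6U_b+\iota.\tag{B.8}$$

**Total variation cost.** Let $\nu_\tau$ be the summand of $V_T$ with index $\tau$, and set $\nu_\tau=0$ outside $2\le\tau\le T$. For $t\in I_b$, Jensen's inequality and Cauchy–Schwarz give

$$\|v_b-\ell_t\|^2\le\min\Big\{2k\sum_{\tau\in I_b\cup I_{b+1}}\nu_\tau,\ 4\Big\}.$$

Thus on every sample path, $\sum_bc_b\le240d\min\{k^2V_T,T\}/B\le B/2$.

**Restart probability.** Let $M_N=\sum_{b\le N}(Y_b-\mathbb E_bY_b)$ and $\langle M\rangle_N=\sum_{b\le N}\operatorname{Var}_bY_b$. By (B.7) and (B.8),

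$$\sum_{b\le N}Y_b\le\frac B2+1+M_N-\frac6B\langle M\rangle_N .$$

For large $C_1$, Lemma 1(ii) gives $\Phi(0)+2k+1\le B/2$. So (B.2) implies

$$\hat R_N\le\frac{3B}2+M_N-\frac6B\langle M\rangle_N\qquad\text{for all }N.$$

A restart therefore requires $M_N>\frac6B\langle M\rangle_N+\frac B2$ for some $N$. By Lemma 5, this has probability at most $1/4$. ∎

### B.2 Proof of Theorem 1

First let $G=R=1$ and $d^{-1/2}\le L\le T$. Let $x^\star$ minimize the total loss; it is deterministic. Let $w_{(t)}$ be the center used in round $t$. Both queries are within $2\delta$ of it. Convexity and Lemma 2(i) give

$$\mathbb E[\mathrm{Reg}_T]\le\mathbb E\sum_{t=1}^T\langle g_t,w_{(t)}-x^\star\rangle+1 .$$

In an epoch with budget $B$, the blocks before the last contribute at most $2B$ to this sum, because they passed the restart test. The last block, complete or not, contributes at most $8J^2d\le B$. So each epoch contributes at most $3B$.

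The choice of $k$ gives $k\sqrt{dV_T}\le\sqrt{dV_T}+C_1JLd^2\sqrt{dV_T}/B$. Hence the hypothesis of Lemma 3 holds whenever

$$B\ge B^\star\triangleq B_0+C\min\Big\{\sqrt{dV_T}+\sqrt{JL}\,d^{5/4}V_T^{1/4},\ \sqrt{dT}\Big\}.$$

Let $B'\le2B^\star$ be the first number of the form $2^iB_0$ that is at least $B^\star$. The budgets up to and including $B'$ sum to at most $2B'$. By Lemma 3, the budget $2^iB'$ is reached with probability at most $4^{-i}$. The expected sum of all budgets is thus at most $3B'$, and $\mathbb E[\mathrm{Reg}_T]\le18B^\star+1$.

If $L>T$, the claimed bound exceeds the trivial bound $2T$. If $L<d^{-1/2}$, we run the algorithm with $d^{-1/2}$ in place of $L$. The middle term is then $\sqrt J\,dV_T^{1/4}\le\sqrt{dV_T}+Jd^{3/2}$, which the other terms absorb.

For general $G$ and $R$, apply the result to $f_t(Rx)/(GR)$ on $\mathcal X/R$. These losses have smoothness $LR/G$ and variation $V_T/G^2$. Multiplying the regret by $GR$ gives the theorem. ∎

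## C. Omitted Proofs in Section 4

Notation in this appendix is independent of Appendices A and B.

Both constructions use $N$ blocks of $k$ rounds, followed by zero losses. The $i$-th round of a block has weight $\alpha_i=\min\{i,k+1-i\}/k$. Consecutive weights differ by at most $1/k$, and

$$\alpha_1=\alpha_k=\frac1k,\qquad\bar\alpha\triangleq\sum_i\alpha_i\ge\frac k4 .$$

All losses are drawn before play. When bounding the regret averaged over this draw, we condition on the learner's random seed. The queries are then functions of earlier observations, so likelihoods and posteriors have the same form as for fixed queries. Let $\mathcal H_t$ be the history through round $t$.

### C.1 Proof of Theorem 2

We first prove a lower bound $ck\sqrt{dV}$ for any positive integers $N,k$ with $Nk\le T$ and

$$k\le d\le32Nk,\qquad2^{10}Nk(k-1)\le d^2,\qquad Vk\Big(1+\frac{\log2N}d\Big)\le4N.\tag{C.1}$$

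**Construction.** Draw $\vartheta,\xi_1,\dots,\xi_N$ independently from $N(0,I/d)$. Put $\beta^2=d/(32Nk)\le1$ and $\mu_b=\xi_b+\beta\vartheta$. In round $i$ of block $b$, the loss is $s\alpha_i\langle\mu_b,x\rangle$. The scale $s$ is chosen below.

**Expected regret.** At any time, let $Q_b$ be the projection onto the span of the queries already answered in block $b$. The observations amount to the vectors $Q_b\mu_b$. The posterior covariance of $\vartheta$ is therefore $d^{-1}(I+\beta^2\sum_bQ_b)^{-1}$. Its trace is at least $1-2Nk\beta^2/d=15/16$.

Given $\vartheta$ as well, the posterior covariance of $\xi_b$ is $(I-Q_b)/d$. For a round $t$ in block $b$, the law of total variance and (C.1) give

$$\mathbb E\big\|\mathbb E[\vartheta\mid\mathcal H_{t-1}]\big\|^2\le\frac1{16},\qquad\mathbb E\big\|\mathbb E[\xi_b\mid\mathcal H_{t-1},\vartheta]\big\|^2\le\frac{2(k-1)}d\le\frac{\beta^2}{16}.$$

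Hence $\mathbb E\langle\mu_b,x_t\rangle\ge-\beta/2$, and likewise for $x_t'$. The comparator $x^\star=-\vartheta/\|\vartheta\|$ has $\mathbb E\langle\mu_b,x^\star\rangle\le-3\beta/4$, because $\mathbb E\|\vartheta\|\ge\sqrt{2/\pi}$. So the expected regret is at least $s\bar\alpha N\beta/4$.

**Enforcing the constraints.** Let $\mathcal G$ be the event

$$\sum_b\|\mu_b\|^2\le C_2N,\qquad\max_b\|\mu_b\|^2\le C_2\Big(1+\frac{\log2N}d\Big).$$

Apply Markov's inequality to $\beta^2\|\vartheta\|^2$, and the bound $\mathbb P(\chi^2_m>u)\le2^{m/2}e^{-u/4}$ to the $\xi_b$. Since $\beta^2\ge1/(32N)$, a large absolute constant $C_2$ gives $\mathbb P(\mathcal G^c)\le\beta^2/512$.

The regret is always at most $2s\bar\alpha\sum_b\|\mu_b\|$, and $\mathbb E\|\mu_b\|^2\le2$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $s\bar\alpha N\beta/8$ to its expectation.

Choose $s^2=Vk/(4C_2N)$. On $\mathcal G$, the losses are $1$-Lipschitz by (C.1), and

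$$V_T\le\frac{4s^2}k\sum_b\|\mu_b\|^2\le V .$$

Some sequence in $\mathcal G$ thus has expected regret at least $s\bar\alpha N\beta/8\gtrsim k\sqrt{dV}$.

**Choice of parameters.** The choice $k=1$, $N=T$ satisfies (C.1) and gives the term $\sqrt{dV}$.

For the other term, take $k=\lfloor(d^2/V)^{1/3}/16\rfloor$ and $N=\lceil Vk\rceil$. If $k\ge1$ and $d\ge2^{15}$, then $Nk\le d^2\le T$ and (C.1) holds. In this case $k\sqrt{dV}\asymp d^{7/6}V^{1/6}$. In the remaining cases $d^{7/6}V^{1/6}\lesssim\sqrt{dV}$, so the first choice suffices. ∎

### C.2 Proof of Theorem 3

**Reduction to differences.** For losses with $f_t(0)=0$, we may assume that the learner uses only $f_t(x_t)-f_t(x_t')$, at the cost of replacing $A$ by $A+1$.

To see this, give the original algorithm a first value drawn uniformly from $[0,4T^2]$, and a second value with the correct difference. For $1$-Lipschitz losses, the resulting transcript is within total variation $1/(4T)$ of a run on $f_t+c_t$, with independent uniform offsets $c_t\in[0,4T^2]$. Offsets change neither the regret nor $V_T$, and the regret lies in $[-2T,2T]$.

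**Construction.** Let $n=\lfloor d/2\rfloor$. Write $x=(y,z)\in\mathbb R^n\times\mathbb R^n$, ignoring a possible last coordinate. For a large absolute constant $C_3$ and a small absolute constant $c_3$, set

$$k=\lceil C_3K^2\rceil,\qquad\Lambda=k\log n,\qquad s=\frac\Lambda{\sqrt n},\qquad\beta=\frac{\Lambda^6}n,\qquad N=\Big\lfloor\frac{c_3n}{k^2\beta^2}\Big\rfloor .$$

For large $d$ we have $s,\beta\le1$, $2k+1\le n/2$, $N\ge1$ and $Nk\le T$.

Let $W\in\mathbb R^{n\times n}$, $\vartheta\in\mathbb R^n$ and $\xi_b,\xi'_t\in\mathbb R^{2n}$ all have independent $N(0,1/n)$ entries. Define

$$Mx=(z+Wy,\ y/n),\qquad h(v)=s\sqrt{s^2+\|v\|^2}-s^2 .$$

The map $M$ is invertible. The function $h$ is convex, $s$-Lipschitz and $1$-smooth, and satisfies $s\|v\|-s^2\le h(v)\le\|v\|^2/2$. If $t$ is round $i$ of block $b$, let

$$f_t(x)=\alpha_i\Big(\big\langle\xi_b+\xi_t'/k,\,Mx\big\rangle+h(Mx)+\beta\langle\vartheta,y\rangle\Big).$$

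We rescale these losses by an absolute constant at the end.

**Likelihood.** Let $o_\tau$ be the difference observed in round $\tau$, divided by that round's weight. Let $u_\tau=M(x_\tau-x_\tau')$. Rounds with $x_\tau=x'_\tau$ reveal nothing and are left out of the likelihood.

Given $(W,\vartheta)$ and the earlier blocks, the observations of the current block through round $t$ have the likelihood of $N(\mu,\Sigma)$, where

$$\mu_\tau=h(Mx_\tau)-h(Mx_\tau')+\beta\langle\vartheta,y_\tau-y_\tau'\rangle,\qquad\Sigma_{\tau\tau'}=\frac{1+k^{-2}\mathbf 1\{\tau=\tau'\}}n\langle u_\tau,u_{\tau'}\rangle .$$

With $U$ the matrix of columns $u_\tau$,

$$\Sigma\succeq\frac{U^\top U}n,\qquad\Sigma\succeq\frac{\operatorname{diag}(\|u_\tau\|^2)}{nk^2}.\tag{C.2}$$

Put $\chi_t=\|\Sigma^{-1/2}(o-\mu)\|$. Then $\chi_t^2$ is a sum of at most $k$ squared standard normal innovations. So $\chi_t$ is nondecreasing within a block, and $\mathbb P(\chi_t>\Lambda)$ decays faster than any power of $n$.

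For a fixed history, each $\|u_\tau\|$ is bounded below uniformly in $W$. The posterior density $\pi_t$ of $(W,\vartheta)$ is therefore smooth, with Gaussian tails and logarithmic derivatives of polynomial growth. This justifies the differentiations and integrations by parts below.

**Step 1: posterior Fisher information.** For $w\in\mathbb R^n$, let $\partial_w$ be the following vector of $n+1$ directional derivatives. Its $i$-th entry, for $i\le n$, differentiates in row $i$ of $W$ along $w$. Its last entry is $30\sqrt n$ times the derivative in $\vartheta$ along $w$. Define a symmetric $n\times n$ matrix by

$$w^\top\mathcal I_tw=\mathbb E\big[\|\partial_w\log\pi_t\|^2\mid\mathcal H_t\big].$$

The prior gives $\mathcal I_0=901n^2I$.

By integration by parts, the posterior cross-covariance of $\vartheta$ and $\nabla_\vartheta\log\pi_t$ is $-I$. Cauchy–Schwarz then shows that $\mathcal I_t$ is invertible and

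$$\operatorname{Cov}(\vartheta\mid\mathcal H_t)\succeq900n\,\mathcal I_t^{-1}.\tag{C.3}$$

Let $l_t$ be the density of $o_t$ given $(W,\vartheta,\mathcal H_{t-1})$, so that $\pi_t\propto\pi_{t-1}l_t$. Its score has conditional mean zero. Hence

$$\mathbb E[w^\top\mathcal I_tw\mid\mathcal H_{t-1}]=w^\top\mathcal I_{t-1}w+\mathbb E\big[\|\partial_w\log l_t\|^2\mid\mathcal H_{t-1}\big].$$

Let $w_1,\dots,w_n$ be the columns of $\mathcal I_{t-1}^{-1/2}$. Concavity of $\log\det$ gives

$$\mathbb E\log\det\mathcal I_t-\mathbb E\log\det\mathcal I_{t-1}\le\mathbb E\sum_a\|\partial_{w_a}\log l_t\|^2.\tag{C.4}$$

**Step 2: queries stay away from the hidden directions.** Let $S$ be the span of the queries of the current block through round $t$. It is determined by $\mathcal H_{t-1}$ and has dimension $m\le2k$. Define

$$\omega(w)=\sup_{0\ne(y,z)\in S}\frac{|\langle w,y\rangle|}{\|M(y,z)\|}\le n\|w\| .$$

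We claim that

$$\mathbb E\Big[\sum_a\omega(w_a)^2\Bigm|\mathcal H_{t-1}\Big]\le\frac{8k}{n^2}.\tag{C.5}$$

Choose a basis $x^j=(y^j,z^j)$ of $S$ in which the nonzero $y^j$ are orthonormal for the inner product given by $\mathcal I_{t-1}^{-1}$. Let $Y$ have columns $y^j$, and let $\Gamma$ be the Gram matrix of the vectors $Mx^j$. Then $\omega(w)^2=w^\top Y\Gamma^{-1}Y^\top w$, so

$$\sum_a\omega(w_a)^2=\sum_{j:\,y^j\ne0}(\Gamma^{-1})_{jj}.$$

The entry $(\Gamma^{-1})_{jj}$ is the inverse squared distance from $Mx^j$ to the span of the other $Mx^l$. Keeping only the first $n$ coordinates, this distance is at least

$$\delta_j\triangleq\operatorname{dist}(z^j+Wy^j,\,E_j),\qquad E_j=\operatorname{span}\{z^l+Wy^l:l\ne j\}.$$

Fix $j$ with $y^j\neq0$, and put $w=\mathcal I_{t-1}^{-1}y^j$. Replacing $W$ by $W+vw^\top$ translates $z^j+Wy^j$ by $v$ and leaves $E_j$ fixed. Apply Hardy's inequality (Lemma 6) to the component of $v$ orthogonal to $E_j$, whose dimension is at least $n-m+1$. Integrating over the remaining variables gives

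$$\mathbb E[\delta_j^{-2}\mid\mathcal H_{t-1}]\le\frac{w^\top\mathcal I_{t-1}w}{(n-m-1)^2}=\frac1{(n-m-1)^2}\le\frac4{n^2}.$$

Summing over $j$ proves (C.5).

**Step 3: information in one round.** Fix $w$ and write $\omega=\omega(w)$. A dot denotes a directional derivative.

Moving $\vartheta$ along $w$ leaves $\Sigma$ fixed and gives $\dot\mu_\tau=\beta\langle w,y_\tau-y_\tau'\rangle$. By the first bound in (C.2),

$$\dot\mu^\top\Sigma^{-1}\dot\mu=\sup_{q\neq0}\frac{\langle q,\dot\mu\rangle^2}{q^\top\Sigma q}\le n\beta^2\omega^2 .$$

The conditional Fisher information of $l_t$ in this direction is the last term in the Cholesky expansion of the left side. It therefore obeys the same bound.

Now move row $i$ of $W$ along $w$. Then $Mx$ changes at rate $\langle w,y\rangle e_i$, where $e_i$ is the $i$-th basis vector of $\mathbb R^{2n}$. Let $\lambda_i$ be the norm of the projection of $e_i$ onto $MS$, so that $\sum_i\lambda_i^2\le2k$. The rate of change of $h(Mx)$ is

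$$\frac{s\langle w,y\rangle\langle e_i,Mx\rangle}{\sqrt{s^2+\|Mx\|^2}} .$$

As functions of $Mx\in MS$, the two linear factors have norms $\omega$ and $\lambda_i$. The whole expression is thus $3s\omega\lambda_i$-Lipschitz on $MS$. It follows that

$$|\dot\mu_\tau|\le3s\omega\lambda_i\|u_\tau\|,\qquad|\dot\Sigma_{\tau\tau'}|\le\frac4n\omega\lambda_i\|u_\tau\|\|u_{\tau'}\| .$$

Put $\Xi=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$. The second bound in (C.2) gives

$$\|\Sigma^{-1/2}\dot\mu\|\le3k^{3/2}\Lambda\omega\lambda_i,\qquad\|\Xi\|_F\le4k^3\omega\lambda_i .$$

With $\zeta=\Sigma^{-1/2}(o-\mu)$, the score of the block likelihood is

$$\langle\zeta,\Sigma^{-1/2}\dot\mu\rangle+\tfrac12\big(\zeta^\top\Xi\zeta-\operatorname{tr}\Xi\big).$$

Its absolute value is at most $4\Lambda^3\omega\lambda_i(k+\chi_t^2)$. The density $l_t$ is the ratio of two consecutive block likelihoods. So its squared scores, summed over the rows of $W$, are at most $C\Lambda^7(k+\chi_t^2)^2\omega^2$. On the event $\{\chi_t\le\Lambda\}$, this is at most $C\Lambda^{11}\omega^2$.

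On the complementary event, use (C.3) to bound

$$\sum_a\omega(w_a)^2\le n^2\operatorname{tr}\mathcal I_{t-1}^{-1}\le n\,\mathbb E[\|\vartheta\|^2\mid\mathcal H_{t-1}].$$

By Cauchy–Schwarz and the tail of $\chi_t$, this event contributes at most $n^{-2}$ to (C.4) for large $n$.

Combining these estimates with (C.5), the right side of (C.4) is at most

$$\big(C\Lambda^{11}+900n^2\beta^2\big)\frac{8k}{n^2}+\frac1{n^2}\le Ck\beta^2 .$$

For small $c_3$, it follows that $\mathbb E\log\det\mathcal I_t\le\log\det\mathcal I_0+n/1000$ for all $t\le Nk$. By (C.3), AM–GM and Jensen's inequality,

$$\mathbb E\operatorname{tr}\operatorname{Cov}(\vartheta\mid\mathcal H_t)\ge\frac{900}{901}e^{-1/1000}\ge1-\frac1{400}.$$

Since $\mathbb E\|\vartheta\|^2=1$, we conclude that

$$\mathbb E\big\|\mathbb E[\vartheta\mid\mathcal H_t]\big\|\le\frac1{20}.\tag{C.6}$$

**Step 4: regret.** Given $(W,\vartheta,\mathcal H_{t-1})$, the mean of $\xi'_t$ is zero. The mean of $\xi_b$ is $\hat\xi=U\Sigma^{-1}(o-\mu)/n$, computed from the earlier rounds of the block. By (C.2), $\|\hat\xi\|\le\chi_t/\sqrt n$. The lower bound on $h$ and the tail of $\chi_t$ give

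$$\mathbb E\big[\langle\xi_b+\xi_t'/k,Mx_t\rangle+h(Mx_t)\big]\ge-s^2-\mathbb E\big[(\|\hat\xi\|-s)_+\|M\|_{\rm op}\big]\ge-2s^2 .$$

With (C.6), we get $\mathbb Ef_t(x_t)\ge-\alpha_i(2s^2+\beta/20)$, and likewise for $x_t'$.

Take the comparator $x^\star=(-\vartheta,W\vartheta)/\|(\vartheta,W\vartheta)\|$. It is independent of all $\xi_b$ and $\xi'_t$, and $\|Mx^\star\|\le1/n$. Jensen's inequality gives $\mathbb E\langle\vartheta,y^\star\rangle\le-\mathbb E\|\vartheta\|/\sqrt2\le-1/2$. Hence $\mathbb Ef_t(x^\star)\le\alpha_i(n^{-2}-\beta/2)$.

Since $s^2=\beta/\Lambda^4$, for large $n$ the expected regret is at least

$$\frac{N\bar\alpha\beta}4\gtrsim\frac n{k\beta}.$$

Finally, consider the event that $\|W\|_{\rm op}\le3$ and that all of $\|\vartheta\|,\|\xi_b\|,\|\xi_t'\|$ are at most $2$. Its complement has probability at most $Cn^3e^{-cn}$. The second moment of the regret is polynomially bounded in $n$, so the complement contributes $o(1)$.

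On this event, the losses are $O(1)$-Lipschitz and $O(1)$-smooth. Consecutive gradients differ by $O(1/k)$ uniformly on $\mathbb B$, so $V_T\lesssim N/k$. Rescale by an absolute constant to make the losses $1$-Lipschitz and $1$-smooth. The assumed guarantee then implies

$$A+1\ge\frac{cn}{k\beta}-CK\sqrt{\frac{nN}k}\ge\frac n{k\beta}\Big(c-\frac{CK}{\sqrt k}\Big).$$

The constants here do not depend on $C_3$. For large $C_3$, the right side is at least a constant multiple of $n^2/(k^7\log^6n)\asymp d^2/(K^{14}\log^6d)$. This tends to infinity with $d$, so the added $1$ can be absorbed. ∎

## D. Technical Lemmas

**Lemma 4 (Gaussian Poincaré inequality; Boucheron et al., 2013).** *If $Z$ is a standard Gaussian vector and $F$ is a continuously differentiable, Lipschitz, vector-valued map with Jacobian $DF$, then*

$$\mathbb E\|F(Z)-\mathbb EF(Z)\|^2\le\mathbb E\|DF(Z)\|_F^2 .$$

**Lemma 5 (Dubins and Savage, 1965).** *Let $(M_N)$ be a square-integrable martingale with $M_0=0$. Let $\langle M\rangle_N$ be the sum of the conditional variances of its first $N$ increments. For all $a,b>0$,*

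$$\mathbb P\big(\exists N:\ M_N\ge a\langle M\rangle_N+b\big)\le\frac1{1+ab}.$$

**Lemma 6 (Hardy's inequality, applied to $\sqrt\pi$; Balinsky et al., 2015).** *Let $p\ge3$, and let $\pi$ be a positive, smooth, integrable function on $\mathbb R^p$. For every $v_0\in\mathbb R^p$,*

$$\int\frac{\pi(v)}{\|v-v_0\|^2}\,dv\le\frac1{(p-2)^2}\int\|\nabla\log\pi(v)\|^2\,\pi(v)\,dv .$$
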